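# Exact Goodness-of-Fit Tests for Gaussian Graphical Models with More Neighbours than Observations via Graph Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact goodness-of-fit tests for high-dimensional Gaussian graphical models are built from regressions of variables on their neighbours. They stop working once every node has as many neighbours as there are observations. We ask whether exact testing itself stops there, and show that it does not. With $n$ observations, an exact test with nontrivial power exists if and only if the null graph is not generically globally rigid in $\mathbb R^{n-2}$. We then construct a test that deforms all columns of the data at once. For locally sparse, well-conditioned models with degrees up to $(2-\varepsilon)n$, it detects departures of size $n^{-1/2}$ in any given direction. In the same range, an exact test detects one missing edge of unknown position at the optimal rate $\sqrt{\log p/n}$. The factor two is sharp: for sparse Erdős–Rényi null graphs with mean degree $(2+\varepsilon)n$, every exact test is powerless against every Gaussian alternative.

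## 1 Introduction

A Gaussian graphical model (GGM) describes conditional independence through zeros of the precision matrix. For a graph $G=([p],\mathcal E)$, let $\mathcal L_G$ be the space of symmetric $p\times p$ matrices whose off-diagonal entries vanish outside $\mathcal E$. The model is
$$
\mathcal M_G=\{\mathbf N_p(\mu,\Omega^{-1}):\mu\in\mathbb R^p,\ \Omega\in\mathcal L_G,\ \Omega\succ0\}.
$$
This paper asks how few observations suffice to test $\mathcal M_G$ exactly.

### 1.1 Motivation

Lin, Li, Tian and Huang (2023) test $\mathcal M_G$ by comparing the data with exchangeable copies that share its sufficient statistic. Their copies come from *residual rotation*: one column is regressed on its neighbours, and the residual is given a random direction. A node of degree at least $n-1$ has no residual, so its column never moves. If all degrees are that large, every copy equals the data and the test cannot reject.

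This failure has two possible explanations. The sufficient statistic may determine the whole sample covariance matrix, leaving nothing to test. Or there may still be information that can only be reached by moving many columns together. We determine which explanation holds for each graph, and show that the second can leave substantial power.

### 1.2 Problem formulation

The rows of the $n\times p$ matrix $\mathbf X$ are i.i.d. from a nonsingular normal population $P$, with $n\ge3$ and $p\ge2$. We test $H_0:P\in\mathcal M_G$ at level $\alpha\in(0,1)$.

Expressing the centred columns in an orthonormal basis of $\mathbf 1_n^\perp$ gives an $(n-1)\times p$ matrix $Y$. Its rows are i.i.d. $\mathbf N_p(0,\Omega^{-1})$, independently of the sample mean $\bar X$. Put $S=Y^\top Y$, and let $S_G$ collect the entries of $S$ on the diagonal and on $\mathcal E$. The sufficient statistic is $\psi_G=(\bar X,S_G)$.

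A possibly randomised test $\phi$ is **exact** if $\mathbb E\phi=\alpha$ throughout $\mathcal M_G$. The natural parameter $(\Omega\mu,\Omega)$ ranges over an open subset of $\mathbb R^p\times\mathcal L_G$, so $\psi_G$ is complete. Exactness is therefore equivalent to $\mathbb E_0[\phi\mid\psi_G]=\alpha$, where $\mathbb E_0$ refers to $\mathbf N_p(0,I)$ (Lehmann and Romano, 2022, Chapter 4). Our object is the best attainable power,
$$
\beta_n^*(P;\alpha)=\sup\{\mathbb E_P\phi:\phi\text{ is exact}\}.
$$

A test with $\mathbb E_0[\phi\mid\psi_G]\le\alpha$ can be made exact by rejecting more often. Hence $\beta_n^*$ also bounds the power of every Monte Carlo test whose exchangeable copies preserve $\psi_G$, whatever its sampler and statistic.

### 1.3 Main contributions

1. Section 2 identifies, for every graph and sample size, the alternatives that no exact test can detect. They include all Gaussian alternatives precisely when $G$ is globally rigid in $\mathbb R^{n-2}$.
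2. Section 3 constructs a valid p-value from the Jacobian of a flow that preserves $\psi_G$. It needs neither residuals nor exchangeable copies.
3. Section 4 proves optimal detection rates for locally sparse models with degrees up to $(2-\varepsilon)n$. The main tool is a lower bound on the least singular value of a random rigidity matrix.
4. Section 5 shows that sparse random null graphs undergo a sharp transition at mean degree $2n$.

Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 Existence of Exact Tests

A placement of the nodes of $G$ in $\mathbb R^r$ is *globally rigid* if every placement with the same edge lengths has the same pairwise distances. It is *rigid* if this holds among nearby placements. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The graph is (globally) rigid in $\mathbb R^r$ if all its generic placements are.

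Let $\bar G_n\supseteq G$ be the graph that joins $i$ and $j$ whenever $S_{ij}$ is almost surely a measurable function of $S_G$. This does not depend on $P$.

**Theorem 1.** *For every graph $G$, every $n\ge3$ and every $\alpha\in(0,1)$:*

*(a) $\beta_n^*(P;\alpha)=\alpha$ if $P\in\mathcal M_{\bar G_n}$, and $\beta_n^*(P;\alpha)>\alpha$ otherwise.*

*(b) $\bar G_n$ is complete if and only if $G$ is globally rigid in $\mathbb R^{n-2}$.*

*(c) If the nodes can be ordered so that each has at most $n-3$ earlier neighbours, then $\bar G_n=G$.*

By (c), eight observations make every Gaussian departure from a planar model detectable, whatever the degrees.

By Maxwell's count, a graph on $p>r$ nodes with fewer than $rp-\binom{r+1}2$ edges is not rigid in $\mathbb R^r$. When $p\gg n$, part (b) therefore gives nontrivial exact tests up to an average degree of about $2n$. For example, the cyclic null graph in Appendix F.1 of Lin et al. has $p=120$ and degree $20$. Since $1200<11\cdot120-66$, it admits a nontrivial exact test at $n=13$. Residual rotation first moves the data at $n=22$.

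Theorem 1 does not say by how much the power exceeds $\alpha$. The next two sections address this.

## 3 Goodness-of-Fit Test

### 3.1 Construction of p-values

A **flex** is a smooth vector field $V$ on $\mathbb R^{(n-1)\times p}$, bounded and with bounded derivative, such that
$$
\langle YB,V(Y)\rangle=0\qquad\text{for all }Y\text{ and all }B\in\mathcal L_G .
$$
Let $\Phi_t$ be its flow, and let
$$
J_t(Y)=\det\nabla\Phi_t(Y)=\exp\int_0^t\operatorname{div}V(\Phi_sY)\,ds .
$$

**Proposition 1.** *For any flex and any fixed $t$, we have $\mathbb E[J_t\mid\psi_G]=1$ under $H_0$. Hence $\min(1,1/J_t)$ is a valid p-value conditionally on $\psi_G$.*

### 3.2 Choice of flex

Suppose the precision matrix is suspected of leaving $\mathcal L_G$ in the direction of a symmetric matrix $A\perp\mathcal L_G$ with $\|A\|_F=1$. On $\mathcal L=\mathcal L_G\oplus\mathbb RA$, define an operator $H_Y$ by $\langle B,H_YB'\rangle=\langle YB,YB'\rangle$. We take
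$$
V(Y)=\chi(Y)\,Y\,(H_Y^{-1}A),\tag{1}
$$
where $\chi$ is a smooth cutoff that vanishes when $H_Y$ is nearly singular. Where $\chi=1$, this is the smallest velocity that keeps $S_G$ fixed while increasing $\operatorname{tr}(AS)/2$ at unit speed.

## 4 Power Analysis

### 4.1 Setup and Framework

Rescaling the variables changes neither $\mathcal M_G$ nor $\beta_n^*$. We therefore take $\Sigma=\Omega^{-1}$ to be the correlation matrix of $P$, and measure the departure from $H_0$ by
$$
D(P)=\Big(\sum_{i\ne j,\ (i,j)\notin\mathcal E}\Omega_{ij}^2\Big)^{1/2}.
$$
Let $d$ be the maximum degree, and let $\bar N_v$ consist of $v$ and its neighbours. Fix $\varepsilon\in(0,1)$ and $b\ge1$.

**Condition 1.** With $\kappa=n^{1/40}$:

(i) $d\le(2-\varepsilon)n$ and $\log p\le\kappa$;

(ii) the eigenvalues of $\Sigma$ lie in $[1/b,b]$;

(iii) for all $u\ne v$,
$$
|\bar N_u\cap\bar N_v|\le\kappa,\qquad\sum_{i\ne j\in\bar N_u\cup\bar N_v}\Sigma_{ij}^2\le\kappa .
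$$

Part (iii) expresses local sparsity, and Section 5 verifies it for random graphs. Some assumption of this kind is necessary. The complete graph on $\lceil1.5n\rceil$ nodes with one edge removed has degrees well below $2n$, but is globally rigid in $\mathbb R^{n-2}$.

### 4.2 Theoretical Results

**Theorem 2.** *There are $C$ and $n_0$, depending only on $\varepsilon$ and $b$, such that the following hold for $n\ge n_0$.*

*(a) If Condition 1 holds, $D(P)>0$ and $\alpha\ge e^{-\sqrt n}$, then*
$$
\beta_n^*(P;\alpha)\ \ge\ 1-\frac{C}{D(P)}\sqrt{\frac{\log(e/\alpha)}n}-\frac1n .
$$

*(b) Let $\alpha\ge p^2e^{-\sqrt n}$. There is one exact test, depending only on $G$, $n$ and $\alpha$, whose power is at least*
$$
1-\frac{C}{D(P)}\sqrt{\frac{\log(p/\alpha)}n}-\frac1n
$$
*at every $P$ that satisfies Condition 1 and has exactly one edge outside $G$.*

*(c) Suppose Condition 1(i) holds and $p\ge4n$, and put $\rho^2=\log p/(4n)$. Every level-$\alpha$ test, exact or not, has power at most $\alpha+p^{-1/4}$ at $\Sigma=I+\rho(e_ie_j^\top+e_je_i^\top)$ for some non-edge $(i,j)$.*

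Parts (b) and (c) give the rate $\sqrt{\log p/n}$ for one missing edge. This is the same rate as for the empty null graph, although no nodewise regression need have a residual.

The proof rests on the following result.

**Theorem 3.** *Assume Condition 1 and fix a symmetric matrix $A$. There are $c>0$ and $n_0$, depending only on $\varepsilon$ and $b$, such that for $n\ge n_0$, with probability at least $1-1/n$,*
$$
\|YB\|_F\ge c\sqrt n\,\|B\|_F\qquad\text{for all }B\in\mathcal L_G+\mathbb RA .
$$

This cannot be proved column by column, because a column of $B$ with more than $n$ free entries may lie in the kernel of $Y$. The symmetry of $B$ is essential: each edge is shared by two nodes, so a node carries only about $d/2$ constraints.

**Remark 1.** Take $\Sigma=I$. Theorem 3 shows that any graph meeting the graph requirements of Condition 1 has generic completion rank at most $n-1$. Its maximum likelihood threshold is then also at most $n-1$ (Uhler, 2012; Gross and Sullivant, 2018). For such graphs, this improves the general bound $d+1$ to $(\tfrac12+o(1))d$.

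## 5 Random Null Graphs

Fix $b_0\ge1$. Write the precision matrix, before any rescaling, as $\Omega=\Omega_0+\Omega_1$ with $\Omega_0\in\mathcal L_G$ and $\Omega_1\perp\mathcal L_G$. Let $\mathcal P$ be the set of normal populations for which $\|\Omega_1\|_F\le1$ and both $\Omega$ and $\Omega_0$ have eigenvalues in $[1/b_0,b_0]$.

**Theorem 4.** *Fix $\gamma>0$ and $\alpha$. Let $G$ be an Erdős–Rényi graph with edge probability $\gamma n/p$, where $n^3\le p\le\exp(n^{1/40})$. With probability tending to one as $n\to\infty$:*

*(a) If $\gamma>1$, residual rotation leaves the data unchanged.*

*(b) If $\gamma<2$, Condition 1 holds with $\varepsilon=1-\gamma/2$ and $b=b_0^2$ for every $P\in\mathcal P$ whose $\Omega_0$ has partial correlations of magnitude at most $1/(2d)$. If also $\log p\ge(\log n)^3$, it holds for every $P\in\mathcal P$. In both cases $\beta_n^*(P;\alpha)\to1$ whenever $\sqrt n\,D(P)\to\infty$.*

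*(c) If $\gamma>2$, then $\beta_n^*(P;\alpha)=\alpha$ for every normal population $P$.*

Thus exact tests keep the parametric rate throughout $1<\gamma<2$, and lose all power beyond $\gamma=2$.

## 6 Discussion

The limit of exact testing is set by the rigidity of the null graph. For sparse random graphs, it lies at half the sample size that regression on neighbours requires.

Several questions remain. Theorem 2 covers a specified direction and a single edge of unknown position, but gives no rate for unspecified dense alternatives. Its constants and the exponent $1/40$ are not optimised, so it says nothing numerical about moderate $n$. Proposition 1 assumes that the flow is computed exactly, and the test in Theorem 2(b) uses conditional quantiles for which we give no efficient algorithm. Finally, Theorem 1 does not restrict tests that are valid unconditionally but not conditionally on $\psi_G$.

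# Appendix

## Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. In B.3 and B.4, the constants $c,C>0$ depend only on $\varepsilon$ and $b$ and may change from line to line, and $n$ is sufficiently large in terms of $\varepsilon$ and $b$.

## A Connections with existing works

### A.1 Exact tests for GGMs

The procedures of Drton and Perlman (2007), Verzelen and Villers (2009) and Lin et al. (2023) need a neighbourhood or separating set with fewer than $n$ nodes. Di Caterina et al. (2025) develop conditional directional tests, based on maximum likelihood fits, that are exact for chordal graphs. Theorem 2 needs neither a small separator nor chordality. The proof of Theorem 2(c) is the standard mixture argument, also used by Lin et al.

### A.2 Rigidity in statistics

Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024) relate completion and rigidity to the existence of the maximum likelihood estimator; see the survey of Bernstein (2026). The connection between rigidity and unique completion of Gram matrices goes back to Singer and Cucuringu (2010). The geometric input to Theorem 1(b) is known, and our contribution there is its equivalence with exact testability. We use four published results.

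- **(F1)** If one generic placement of a graph in $\mathbb R^r$ is globally rigid, then all are (Gortler et al., 2010, completing work of Connelly).
- **(F2)** A graph is globally rigid in $\mathbb R^r$ if and only if its cone, formed by adding a node joined to all others, is globally rigid in $\mathbb R^{r+1}$ (Connelly and Whiteley, 2010).
- **(F3)** A graph that is rigid in $\mathbb R^{r+1}$ is globally rigid in $\mathbb R^r$ (Jordán, 2017).
- **(F4)** If $\log p/p\ll q\ll p^{-1/2}$, then with probability tending to one, the largest dimension in which an Erdős–Rényi graph with edge probability $q$ is rigid is $(\tfrac12+o(1))pq$ (Peled and Peleg, 2024).

Result (F4) is the closest predecessor of Theorem 3. It concerns the rank of the rigidity matrix of a random graph. Theorem 3 treats deterministic graphs and correlated columns, and bounds the least singular value, which is what power requires.

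### A.3 Techniques

The operator $H_Y$ is the score matching Gram operator of Forbes and Lauritzen (2015). The resolvent argument in B.3 follows the method for sample covariance matrices (Bai and Silverstein, 1998). The matrix $\Lambda$ there is the subspace invariant of Barvinok and Rudelson (2021), and the trace exponential bound is that of Ahlswede and Winter (2002). Proposition 1 is a change-of-variables identity of the kind used by Jarzynski (2002). The flow estimates in B.4 adapt ideas of Ramer (1974) and Cruzeiro (1983). The decay argument in B.5 is that of Demko et al. (1984).

## B Proofs

### B.1 Proof of Theorem 1

**Part (a).** Let $\mathcal K$ be the linear space of symmetric $B$ for which $\operatorname{tr}(BS)$ is almost surely a function of $S_G$. Let $\Delta$ be a diagonal matrix of signs $\delta_i$. The map $S\mapsto\Delta S\Delta$ preserves null sets, and $(\Delta S\Delta)_G$ is a function of $S_G$. Hence $\mathcal K$ is invariant under $B\mapsto\Delta B\Delta$.

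For $i\ne j$, averaging $\delta_i\delta_j\Delta B\Delta$ over all signs gives $B_{ij}(e_ie_j^\top+e_je_i^\top)$. Thus $\mathcal K=\mathcal L_{\bar G_n}$.

The likelihood ratio $L$ of the sample under $P$ against $\mathbf N_p(0,I)$ is a positive function of $\psi_G$ times $\exp\{-\operatorname{tr}(\Omega S)/2\}$. Since $\bar X$ and $S$ are independent, $L$ is a function of $\psi_G$ if and only if $\Omega\in\mathcal K$. In that case every exact test has power $\mathbb E_0[L\,\mathbb E_0(\phi\mid\psi_G)]=\alpha$.

Otherwise, put $h=L/(1+L)$ and $a=\min(\alpha,1-\alpha)$. The test $\phi=\alpha+a\{h-\mathbb E_0(h\mid\psi_G)\}$ is exact. Its power is $\alpha+a\,\mathbb E_0\operatorname{Cov}_0(L,h\mid\psi_G)$, which exceeds $\alpha$ because $h$ is strictly increasing in $L$.

**Part (b).** Place the apex of the cone over $G$ at the origin of $\mathbb R^{n-1}$, and node $i$ at the $i$th column of $Y$. The edge lengths are equivalent to $S_G$, and the pairwise distances to $S$. For almost every $Y$, this placement is a translate of a generic one.

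If $G$ is globally rigid in $\mathbb R^{n-2}$, then (F2) shows that $S_G$ determines $S$ for almost every $Y$. The resulting function is semialgebraic, hence measurable, so $\bar G_n$ is complete.

Conversely, suppose that $G$ is not globally rigid, but $S=g(S_G)$ outside a null set $\mathcal N$. Let $r$ be the maximal rank of the derivative of the polynomial map $f:Y\mapsto S_G$. The image of $f$ is semialgebraic of dimension $r$.

Call a value exceptional if it has a preimage of rank below $r$, or if the image is not an $r$-dimensional manifold near it. By semialgebraic stratification and Sard's theorem (Bochnak et al., 1998, Chapter 9), the exceptional values form a semialgebraic set of dimension below $r$. Its preimage has empty interior and is therefore null.

By (F1) and (F2), we can choose $Y,Y'$ with different Gram matrices and a common non-exceptional value of $f$. Take neighbourhoods $O\ni Y$ and $O'\ni Y'$ whose sets of Gram matrices are disjoint. At both points, $f$ is a submersion into the same manifold. By Fubini's theorem in submersion coordinates, almost every nearby value has preimages in both $O\setminus\mathcal N$ and $O'\setminus\mathcal N$. This contradicts $S=g(S_G)$.

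**Part (c).** Add a non-edge $(i,j)$ to $G$. Each node now has at most $n-2$ earlier neighbours. Take $\Omega=I$ and reveal the columns of $Y$ in order. Given the earlier columns, a column's squared length and its inner products with at most $n-2$ linearly independent vectors in $\mathbb R^{n-1}$ have a joint density. Hence $(S_G,S_{ij})$ has a density, and $S_{ij}$ is not a function of $S_G$. ∎

### B.2 Proof of Proposition 1

Along the flow, $\frac{d}{dt}\operatorname{tr}(BS)=2\langle YB,V\rangle=0$ for all $B\in\mathcal L_G$, so $S_G$ is constant. Under $H_0$, the density $f$ of $Y$ is a function of $S_G$. For every bounded function $h$ of $S_G$,
$$
\int hfJ_t=\int\big((hf)\circ\Phi_t\big)J_t=\int hf .
$$
Since $\bar X$ is independent of $Y$, this gives $\mathbb E[J_t\mid\psi_G]=1$. Markov's inequality gives validity. ∎

### B.3 Proof of Theorem 3

Put $m=\lceil(1-\varepsilon/4)n\rceil$ and $\eta=n^{-1/15}$, so that $d/(2m)\le1-\varepsilon/4$. Split the rows of $Y$ into a block $Y_1$ of $m-1$ rows and blocks $Y_2,Y_3$ of at least $\varepsilon n/10$ rows each. The first block will control $\mathcal L_G$ apart from a subspace with little weight at each node. The second controls that subspace, and the third handles $A$.

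Give $\mathcal L_G$ the orthonormal basis $B_{vv}=e_ve_v^\top$ and $B_{uv}=(e_ue_v^\top+e_ve_u^\top)/\sqrt2$ for edges $uv$. Define maps from $\mathcal L_G$ to $\mathbb R^p$ by
$$
C_vB=Be_v,\qquad T_xB=Bx .
$$
The range of $C_v$ is supported on $\bar N_v$, and row $v$ of $T_x$ is $x^\top C_v$. The operator $Q_v=C_v^\top C_v$ is diagonal, with entry $1$ at $vv$ and $1/2$ at each edge at $v$. Thus $\sum_vQ_v=I$ and $\operatorname{tr}Q_v\le n+1$.

For $z=s+\mathrm i\eta$ with $|s|\le1$, set
$$
H=\frac1m\sum_{x\text{ row of }Y_1}T_x^\top T_x,\qquad R=(H-z)^{-1},
$$
$$
\lambda_v=\frac1m\mathbb E\operatorname{tr}(Q_vR),\qquad g_v=\frac1{1+\lambda_v},\qquad w_{uv}=\frac{g_u+g_v}2-z .
$$
Both $\lambda_v$ and $z\lambda_v$ have nonnegative imaginary part. It follows that $|g_v|\le2/\eta$ and $|w_{uv}|\ge\eta$.

The derivative of $\operatorname{tr}(Q_vR)$ with respect to $Y_1$, in a direction $Z$, is
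$$
-\frac2m\sum_e(Q_v)_{ee}\,\langle Y_1(RB_e),Z(RB_e)\rangle .
$$
Since $\|R\|\le1/\eta$ and $\|H^{1/2}R\|\le C/\eta$,
$$
Y_1\mapsto\operatorname{tr}(Q_vR)\quad\text{is }C\sqrt n\,\eta^{-2}\text{-Lipschitz}.\tag{2}
$$

**Step 1. An approximate equation.** We show that for every node $u$,
$$
|\lambda_u-\sigma_u|\le C\eta,\qquad\text{where }\ \sigma_u=\frac1{2m}\sum_{v:\,uv\in\mathcal E}\frac1{w_{uv}}.\tag{3}
$$

Let $x\sim\mathbf N_p(0,\Sigma)$ be independent of $Y_1$, and write $T=T_x$. Put
$$
R_+=(H+T^\top T/m-z)^{-1},\qquad M=I-TR_+T^\top/m .
$$
The resolvent identity gives
$$
TR_+=MTR,\qquad M^{-1}=I+TRT^\top/m,\qquad R_+=R-RT^\top MTR/m .
$$
Also $\|M\|\le2+|z|/\eta\le C/\eta$, because $T^\top T/m\preceq H+T^\top T/m$.

Let $\Gamma=\operatorname{diag}(g_v)$ and $\Delta=TRT^\top/m-\operatorname{diag}(\lambda_v)$, so that $M=\Gamma-\Gamma\Delta M$. The $m$ rows are exchangeable, so $I=\mathbb E[T^\top TR_+]-z\,\mathbb ER_+$. The diagonal entry of this identity at an edge $e=uv$ is
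$$
1=w_e\,\mathbb ER_{ee}+(\Xi\,\mathbb ER)_{ee}-\mathbb E(T^\top\Gamma\Delta MTR)_{ee}+\frac zm\mathbb E(RT^\top MTR)_{ee},\tag{4}
$$
where $\Xi=\sum_kg_kC_k^\top(\Sigma-I)C_k$. We bound the last three terms.

For the first of them,
$$
\|\Xi B_{uv}\|_F^2\le C\eta^{-2}\Big(\sum_{i\in\bar N_v\setminus\{u\}}\Sigma_{iu}^2+\sum_{i\in\bar N_u\setminus\{v\}}\Sigma_{iv}^2\Big).
$$
Sum over the neighbours $v$ of $u$. Each $i\ne u$ occurs at most $\kappa$ times in the first sum, which therefore totals at most $\kappa b^2$. The second totals at most $\kappa$. By Cauchy–Schwarz,
$$
\sum_{v:\,uv\in\mathcal E}|(\Xi\,\mathbb ER)_{uv,uv}|\le C\eta^{-2}\sqrt{n\kappa}.
$$

For the second, let $R^{kv}=C_kRC_v^\top$. This matrix is supported on $\bar N_k\times\bar N_v$, and $\sum_k\|R^{kv}\|_F^2\le(n+1)\eta^{-2}$. The $(k,v)$ entry of $TRT^\top$ is $x^\top R^{kv}x$. Given $R$, its variance is at most $2b^2\|R^{kv}\|_F^2$. By Condition 1(iii), its mean differs from $1_{\{k=v\}}\operatorname{tr}(Q_vR)$ by at most $\sqrt{2\kappa}\,\|R^{kv}\|_F$.

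By (2) and the Gaussian Poincaré inequality, $\operatorname{Var}\operatorname{tr}(Q_vR)\le Cn\eta^{-4}$. Together these give
$$
\mathbb E\|\Delta e_v\|^2\le C\kappa\eta^{-4}/n .
$$
Now $TB_{uv}=(x_ve_u+x_ue_v)/\sqrt2$, and $\mathbb E[x_k^2\|TRB_e\|^2]\le3b\eta^{-2}$ for every $k$. Cauchy–Schwarz bounds the second term by $C\eta^{-5}\sqrt{\kappa/n}$.

The third term is at most $C\eta^{-3}/n$ in absolute value.

Divide (4) by $2mw_e$ and sum over the edges at $u$. The entry $uu$ contributes at most $1/(m\eta)$ to $|\lambda_u|$. We obtain $|\lambda_u-\sigma_u|\le C\eta^{-6}\sqrt{\kappa/n}$, which is at most $C\eta$. This proves (3).

**Step 2. Small eigenvalues have little weight at each node.** Put $K=16/\varepsilon$ and $\theta=1/(2+2K)$. Suppose that at some $s\in[-1,\theta^2]$,
$$
|\lambda_v|\le K,\qquad\operatorname{Re}\lambda_v\ge-\tfrac12,\qquad\operatorname{Im}\lambda_v\le\sqrt\eta\qquad\text{for all }v.\tag{5}
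$$
Let $y=\max_v\operatorname{Im}\lambda_v/(1+\operatorname{Re}\lambda_v)$, so that $y\le2\sqrt\eta$. For each edge, $a=\operatorname{Re}(g_u+g_v)/2$ satisfies
$$
a\ge\frac1{(1+K)(1+4\eta)}\ge\theta .
$$
Consequently $\operatorname{Re}w_{uv}\ge(1-\theta)a$ and $0\le-\operatorname{Im}w_{uv}\le ya+\eta$. Using $(1-\varepsilon/4)(1+K)\le K-3$, we get
$$
|\sigma_u|\le\frac{(K-3)(1+4\eta)}{1-\theta}\le K-1,\qquad\operatorname{Re}\sigma_u\ge0,\qquad\operatorname{Im}\sigma_u\le\Big(\frac y{1-\theta}+C\eta\Big)\operatorname{Re}\sigma_u .
$$
Since $K/(1+K)=1-2\theta$, equation (3) yields
$$
y\le\frac{1-2\theta}{1-\theta}\,y+C\eta .
$$
Hence $y\le C\eta$ and $\operatorname{Im}\lambda_v\le C\eta$, and all inequalities in (5) are strict.

Condition (5) holds at $s=-1$ because $H\succeq0$. By continuity it holds on all of $[-1,\theta^2]$, and so does $\operatorname{Im}\lambda_v\le C\eta$.

Let $\mathcal U$ be the span of the eigenvectors of $H$ with eigenvalues at most $\theta^2$. Take an orthonormal basis $(U_j)$ of $\mathcal U$, and define the $p\times p$ matrix $\Lambda=\sum_jU_j^2$. For $r\in[0,\theta^2]$ we have $\int_{-1}^{\theta^2}\operatorname{Im}(r-z)^{-1}ds\ge\arctan(1/\eta)\ge1$. Therefore
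$$
\Lambda_{vv}=\sum_j\langle U_j,Q_vU_j\rangle\le\int_{-1}^{\theta^2}\operatorname{Im}\operatorname{tr}(Q_vR)\,ds .
$$
The integral has mean at most $Cn\eta$. By (2) and Gaussian concentration, with probability at least $1-p\exp(-cn\eta^6)$,
$$
\max_v\Lambda_{vv}\le Cn\eta.\tag{6}
$$

**Step 3. The second block controls $\mathcal U$.** Condition on $Y_1$ and assume (6). For a vector $h$ supported on $\bar N_v$, write $h^\top\Lambda h=\sum_k\sum_j(e_k^\top U_jh)^2$. The term $k=v$ is at most $\|h\|^2$ by Bessel's inequality. For $k\ne v$, the sum defining $e_k^\top U_jh$ has at most $\kappa$ nonzero terms. Thus
$$
h^\top\Lambda h\le\|h\|^2+\kappa\sum_i\Lambda_{ii}h_i^2\le\tau\|h\|^2,\qquad\tau=1+C\kappa n\eta .
$$

Let $\Pi$ project $\mathbb R^p$ onto the eigenvectors of $\Lambda$ with eigenvalues at most $2\tau$. Then $I-\Pi\preceq\Lambda/(2\tau)$. Applying the last display to each column gives $\|\Pi B\|_F^2\ge\|B\|_F^2/2$ for all $B\in\mathcal L_G$.

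For a row $x$ of $Y_2$, define $F_x\succeq0$ on $\mathcal U$ by $\langle B,F_xB\rangle=\|\Pi Bx\|^2$. Then $\mathbb EF_x\succeq I/(2b)$. For a unit $B\in\mathcal U$, we bound the squared means below by Bessel's inequality and add the variances:
$$
\mathbb E\langle B,F_x^2B\rangle=\sum_j\mathbb E(x^\top U_j\Pi Bx)^2\le b^2+2b^2\operatorname{tr}(B\Pi\Lambda\Pi B)\le5b^2\tau .
$$
With $t=1/(10b^3\tau)$, the inequality $e^{-tF_x}\preceq I-tF_x+t^2F_x^2/2$ gives $\mathbb Ee^{-tF_x}\preceq e^{-t/(4b)}I$.

Let $n_2$ be the number of rows of $Y_2$. Applying the Golden–Thompson inequality one row at a time,
$$
\mathbb E\operatorname{tr}\exp\Big(-t\sum_xF_x\Big)\le p^2e^{-tn_2/(4b)} .
$$
Since $n/\tau\ge cn^{1/24}$, Markov's inequality shows that with probability at least $1-p^2\exp(-cn^{1/24})$,
$$
\|Y_2B\|_F^2\ge\frac{n_2}{8b}\|B\|_F^2\qquad\text{for all }B\in\mathcal U.\tag{7}
$$

**Step 4. Combining the blocks.** We may assume that $A\perp\mathcal L_G$ and that $\|A\|_F$ is $0$ or $1$. By the standard norm bound for Gaussian matrices and Gaussian concentration, with probability at least $1-(p+1)e^{-n}$, the submatrix of $Y$ with columns in $\bar N_v$ has norm at most $C\sqrt n$ for every $v$, and $\|YA\|_F\le C\sqrt n$. Then
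$$
\|YB\|_F\le C\sqrt n\,\|B\|_F\qquad\text{for all }B\in\mathcal L_G+\mathbb RA.\tag{8}
$$

Write $B\in\mathcal L_G$ as $B'+B''$ with $B'\in\mathcal U$ and $B''\perp\mathcal U$. As $\mathcal U$ is a spectral subspace of $H$, we have $\|Y_1B\|_F\ge\theta\sqrt m\,\|B''\|_F$. By (7) and (8),
$$
c\sqrt n\,\|B'\|_F\le\|Y_2B\|_F+C\sqrt n\,\|B''\|_F .
$$
Hence $\|Y_1B\|_F^2+\|Y_2B\|_F^2\ge cn\|B\|_F^2$ on $\mathcal L_G$.

On $\mathcal L_G+\mathbb RA$, this quadratic form has at most one eigenvalue below $cn$, by interlacing. If there is one, its unit eigenvector $B_*$ is independent of $Y_3$. Gaussian concentration then gives $\|Y_3B_*\|_F\ge c\sqrt n$ with probability at least $1-e^{-cn}$. Repeating the preceding paragraph with $\mathbb RB_*$ in place of $\mathcal U$ and $Y_3$ in place of $Y_2$ proves the bound.

Since $\log p\le n^{1/40}$, the failure probabilities sum to less than $1/n$. ∎

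### B.4 Proof of Theorem 2

**Part (a).** Write $\Omega=\Omega_0+DA$, where $\Omega_0\in\mathcal L_G$, $D=D(P)$, and $A$ is as in Section 3.2. Let
$$
\sigma(Y)=\min\{\|YB\|_F:B\in\mathcal L,\ \|B\|_F=1\}.
$$
This function is $1$-Lipschitz. By Theorem 3, there is $a=a(\varepsilon,b)>0$ such that $\sigma(Y)\ge5a\sqrt n$ with probability at least $1-1/n$.

By mollifying a piecewise linear function of $\sigma$, choose a smooth $\chi$ with values in $[0,1]$ and $\|\nabla\chi\|\le C/\sqrt n$. It equals $1$ where $\sigma\ge4a\sqrt n$ and $0$ where $\sigma\le a\sqrt n$. Define $V$ by (1).

**Step 1. Size of the flex.** On the support of $\chi$, put $B_0=H_Y^{-1}A$ and $W=YB_0$. Then $\|B_0\|_F\le C/n$ and $\|W\|_F^2=\langle A,B_0\rangle\le C/n$. Moreover,
$$
\langle YB,W\rangle=\langle B,A\rangle\qquad\text{for all }B\in\mathcal L.\tag{9}
$$
In particular, $\langle YB,V\rangle=0$ for $B\in\mathcal L_G$, and $\langle Y\Omega,V\rangle=\chi D$.

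Let $(B_j)$ be an orthonormal eigenbasis of $H_Y$, and put $\tilde B_j=B_j/\|YB_j\|_F$. The matrices $Y\tilde B_j$ are an orthonormal basis of $Y\mathcal L$. Differentiating $W=YB_0$ and (9) in a direction $Z$ gives
$$
\nabla W[Z]=\operatorname{Proj}_{(Y\mathcal L)^\perp}(ZB_0)-\sum_j\langle Z\tilde B_j,W\rangle\,Y\tilde B_j .
$$
Hence $\|\nabla W\|\le\|B_0\|+\|W\|_F/\sigma\le C/n$.

The sum $\sum_jB_j^2$ does not depend on the orthonormal basis. It equals $\operatorname{diag}(1+\deg(v)/2)+A^2\preceq(n+2)I$. Thus $\sum_j\tilde B_j^2\preceq CI$, and
$$
\|\nabla W\|_F^2\le n\|B_0\|_F^2+\sum_j\|W\tilde B_j\|_F^2\le C/n .
$$
The cutoff adds a rank-one term of norm at most $C/n$. So $V$ is a flex, and everywhere
$$
\|V\|_F^2\le C/n,\qquad\|\nabla V\|_F^2\le C/n,\qquad\|\nabla V\|\le C/n.\tag{10}
$$

**Step 2. An exponential moment.** Put $\ell=\log(e/\alpha)$ and $t=\sqrt{n\ell}$. As $\ell\le1+\sqrt n$, we have $t\|\nabla V\|\le1/2$. Therefore $Y\mapsto Y-tV(Y)$ is a diffeomorphism, and
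$$
\log\det(I-t\nabla V)\ge-t\operatorname{div}V-t^2\|\nabla V\|_F^2 .
$$
Let $f$ be the density of $Y$ under $P$, and define the bounded function $\xi=\langle Y\Omega,V\rangle-\operatorname{div}V$. The identity $\int f(Y-tV)\det(I-t\nabla V)\,dY=1$ and (10) give
$$
\mathbb E_Pe^{t\xi}\le e^{Ct^2/n}=e^{C\ell}.\tag{11}
$$

**Step 3. The Jacobian under the alternative.** Let $\zeta_s=\int_0^s\xi(\Phi_rY)\,dr$. Then $e^{-\zeta_s}=f(\Phi_sY)J_s(Y)/f(Y)$. It follows that $\mathbb E_Pe^{-\zeta_s}=1$, and that $h(s)=\mathbb E_P\zeta_s$ is the Kullback–Leibler divergence of the law of $\Phi_sY$ from the law of $Y$. The entropy inequality and (11) give
$$
h'(s)=\mathbb E_P\,\xi(\Phi_sY)\le\frac{h(s)+C\ell}t .
$$
By Grönwall's inequality, $h(t)\le C\ell$. The negative part of $\zeta_t$ is at most $e^{-\zeta_t}$, so $\mathbb E_P\max(\zeta_t,0)\le C\ell$.

Up to time $t$, the flow moves $Y$ by at most $C\sqrt\ell\le a\sqrt n$. On the event $\sigma(Y)\ge5a\sqrt n$, we therefore have $\chi=1$ along the whole path, and
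$$
\log J_t=Dt-\zeta_t .
$$

By Proposition 1, the test $1\{J_t\ge1/\alpha\}$ has conditional level at most $\alpha$. If $Dt\ge2\ell$, it fails to reject with probability at most
$$
\frac1n+P(\zeta_t\ge Dt/2)\le\frac1n+\frac{C\ell}{Dt}=\frac1n+\frac CD\sqrt{\frac\ell n}.
$$
If $Dt<2\ell$, the claim is trivial once $C\ge2$.

**Part (b).** For each non-edge $(i,j)$, take the two one-sided tests based on the conditional null law of $S_{ij}$ given $\psi_G$, randomised to have conditional level $\alpha/p^2$. Reject if any of them rejects. The conditional level is at most $\alpha$, and we enlarge the test to make it exact.

If $(i,j)$ is the only edge of $P$ outside $G$, the conditional likelihood ratio is monotone in $S_{ij}$. By the Neyman–Pearson lemma applied conditionally, one of the two tests for $(i,j)$ has power $\beta_n^*(P;\alpha/p^2)$. Now apply (a).

**Part (c).** Any $d+2$ nodes contain a non-edge, so we can greedily choose $q\ge(p-2n)/2\ge p/4$ disjoint non-edges. Under $\mathbf N_p(0,I)$, the corresponding likelihood ratios are independent. Each has second moment $(1-\rho^2)^{-n}\le e^{2n\rho^2}=\sqrt p$. Their uniform mixture therefore has $\chi^2$-divergence at most $4/\sqrt p$ from the null, and total variation distance at most $p^{-1/4}$. ∎

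### B.5 Proof of Theorem 4

All statements about $G$ below hold with probability tending to one. Since $\log p=o(n)$, Chernoff's bound shows that every degree is $(\gamma+o(1))n$. This proves (a), and gives Condition 1(i) when $\gamma<2$.

If $\gamma>2$, then (F4) shows that $G$ is rigid in some dimension $r\ge n-1$. Repeated use of (F3) makes it globally rigid in $\mathbb R^{n-2}$. Theorem 1 then proves (c).

It remains to check Condition 1(ii) and (iii) when $\gamma<2$. The variances lie in $[1/b_0,b_0]$, so (ii) holds with $b=b_0^2$. The probability that some pair of nodes has seven common neighbours is at most $p^2(4n^2/p)^7\to0$. Hence $|\bar N_u\cap\bar N_v|\le8$.

Put $\Sigma_0=\Omega_0^{-1}$. Then $\|\Omega^{-1}-\Sigma_0\|_F\le b_0^2$, and standardising multiplies each entry by at most $b_0$. It therefore suffices to show that, for all $u\neq v$,
$$
\sum_{i\ne j\in\bar N_u\cup\bar N_v}(\Sigma_0)_{ij}^2=O(\log n).\tag{12}
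$$

If the partial correlations of $\Omega_0$ are at most $1/(2d)$ in magnitude, the Neumann series gives $|(\Sigma_0)_{ij}|\le b_0/d$ for $i\ne j$. This implies (12).

Now suppose $\log p\ge(\log n)^3$, and put $r=\lceil b_0^2\log n\rceil$. Call a path in $G-\{u,v\}$ *short* if it has between $1$ and $r$ edges and both its ends lie in $\bar N_u\cup\bar N_v$. The probability that some pair $u,v$ has three node-disjoint short paths is at most
$$
p^2\{4r(2n)^{r+2}/p\}^3\to0 .
$$
Let $\mathcal T$ consist of $u$, $v$ and the nodes of a maximal family of disjoint short paths. Then $|\mathcal T|\le2r+4$. Distinct nodes of $(\bar N_u\cup\bar N_v)\setminus\mathcal T$ are at distance greater than $r$ in $G-\mathcal T$.

Let $\Omega'$ be the principal submatrix of $\Omega_0$ outside $\mathcal T$. By the Schur complement formula, $\Sigma_0$ is the sum of $(\Omega')^{-1}$, padded with zeros, and a matrix of rank $|\mathcal T|$ and norm at most $b_0$. The latter has squared Frobenius norm $O(\log n)$. In the series
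$$
(\Omega')^{-1}=b_0^{-1}\sum_{k\ge0}(I-\Omega'/b_0)^k ,
$$
the terms with $k\le r$ vanish at the pairs occurring in (12). The remainder has norm at most $b_0(1-b_0^{-2})^{r+1}\le b_0/n$, so its contribution on these $O(n)$ nodes is $O(1/n)$. This proves (12), and Theorem 2(a) completes the proof. ∎
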